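# Second-order multiplier updates without safeguards: global convergence under regularity and a sharp penalty threshold

Claude

*Autonomous unpublished manuscript*

The second-order update of the Lagrange multipliers makes the augmented Lagrangian method converge fast near a solution. Bueno, Haeser and Santos found it useful in convex quadratic programming and noted that its global convergence is unknown. We answer this question for the method with the usual penalty rule, with no bound on the multipliers and no dual line search. A first-order update is taken when the second-order one is not defined. For smooth nonconvex problems, we prove that all limit points are KKT points if the iterates are bounded, the linear constraints are consistent, and the nonlinear constraints satisfy a regularity condition at the limit points. Examples show that neither boundedness nor regularity can be dropped. For solvable convex problems with linear constraints and bounded Hessian, with subproblems solved exactly, we find the threshold above which a fixed penalty parameter suffices. When the subproblems have only linear equality constraints, this threshold is exact for every constraint matrix. For convex quadratic programs with regular solutions and exact subproblems, the method stops finitely, without strict complementarity. If moreover the objective is strictly convex, all $p$ penalized constraints are independent, and the penalty exceeds a value depending only on the matrices, then $p+2$ subproblems suffice from any starting point. This count is optimal up to one.

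**Keywords:** Augmented Lagrangian, Second-order multiplier update, Global convergence, Convex quadratic programming

## 1 Introduction

An augmented Lagrangian method alternates between solving a subproblem and updating the multipliers. The first-order update is a gradient step on the augmented dual function. On convex problems with a Lagrange multiplier, it converges for every fixed penalty parameter [16]. The second-order update is a Newton step on the same function and goes back to Buys [8]. Its fast local convergence is well understood [4, 17, 19], also for conic constraints and without strict complementarity [9].

Bueno, Haeser and Santos [7] applied this update to convex quadratic programs, with the bounds penalized and the equality constraints kept in the subproblems. Their experiments favor it, but they observe, with reference to [5, 19], that no global convergence result is known when it is the only update used. They therefore safeguard it and combine it with the first-order update. Their finite convergence theorem for this hybrid method assumes regularity, strict complementarity, and that the active constraints are eventually identified.

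The known routes to global convergence modify the method. One can confine the multipliers to a fixed box [1, 6], which changes even the first-order method [13]. One can accept an update only when the infeasibility is below a target [10], force the penalty parameter to dominate the multipliers [14], or search along the Newton direction in the dual space [11], at the cost of further subproblems. Some caution is justified, since undamped Newton iterations can cycle on related piecewise linear systems [2, 3].

In this paper we show that no such modification is needed, under assumptions of the kind used by Conn, Gould and Toint [10]. We do not prove that the multipliers are bounded. We prove that their norm grows by at most a constant between consecutive increases of the penalty parameter, and this is enough.

The reason is that the second-order step is the first-order step multiplied by a symmetric matrix. Second-order necessary conditions for the subproblem make this matrix positive semidefinite. Regularity of the constraints keeps its eigenvalues below $3/2$ once the penalty is large. Neither fact requires convexity or a second-order sufficient condition.

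For convex problems with linear constraints we also determine how large a fixed penalty must be. If the Hessian is bounded by $\beta$, the threshold is $\beta/\sigma_*^2$, where $\sigma_*$ depends only on the constraint matrices. Its form is suggested by the familiar fact that Newton's method is a contraction when all Hessians have their eigenvalues in one interval $[a,b]$ with $b<2a$. That fact does not apply here, because the dual Hessians may be singular.

Section 2 describes the method and proves global convergence. Section 3 treats a fixed penalty parameter, and Section 4 treats finite convergence for quadratic programs. Section 5 gives examples of divergence, and Section 6 has some closing remarks.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=v^TMv$. A subscript $\alpha$ selects the components or rows indexed by $\alpha$, and $\alpha^c$ is the complementary index set. For a point $x$ of a polyhedron $F$, $N_F(x)$ is the normal cone and $T(x)$ is the subspace parallel to the smallest face containing $x$. Thus $N_F(x)\perp T(x)$. We use Hoffman's bound [12]: for every matrix $B$ there is a constant $C_B$ such that the distance from any $x$ to a nonempty set $\{y: By\le v\}$ is at most $C_B\|\max\{Bx-v,0\}\|$.

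## 2 The Augmented Lagrangian method

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } g_i(x)=0\ (i\in\mathcal E),\quad g_i(x)\le 0\ (i\in\mathcal I),\quad x\in F. \tag{1}$$

The functions $f$ and $g=(g_1,\dots,g_p)$ are twice continuously differentiable on $\mathbb R^n$. The lower-level set $F$ is a nonempty polyhedron. It is a box in [10] and an affine set in [7].

Let $P$ be the projection onto $K=\{\lambda\in\mathbb R^p:\lambda_{\mathcal I}\ge0\}$. The augmented Lagrangian is

$$L(x,\rho,\lambda)=f(x)+\frac1{2\rho}\left(\|P(\lambda+\rho g(x))\|^2-\|\lambda\|^2\right).$$

---

**Algorithm 1** Augmented Lagrangian method without safeguards

**Step 0 (initialization):** Choose $\lambda^0\in K$, $\rho_0>0$, $\tau\in(0,1)$, $\gamma>1$ and tolerances $\varepsilon_k\in[0,1]$ with $\varepsilon_k\to0$. Set $k\leftarrow0$.

**Step 1 (solve subproblem):** Find $x^k\in F$ and $e^k\in\nabla_xL(x^k,\rho_k,\lambda^k)+N_F(x^k)$ with $\|e^k\|\le\varepsilon_k$. Set
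$$\hat\lambda^k=P(\lambda^k+\rho_kg(x^k)),\qquad r^k=(\hat\lambda^k-\lambda^k)/\rho_k .$$

**Step 2 (stopping criterion):** Stop if $r^k=0$ and $e^k=0$.

**Step 3 (update multipliers):** Take either the first-order update $\lambda^{k+1}=\hat\lambda^k$ or, if it is available, the second-order update (5).

**Step 4 (update penalty):** If $k=0$ or $\|r^k\|_\infty\le\tau\|r^{k-1}\|_\infty$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

**Step 5 (repeat):** Set $k\leftarrow k+1$ and return to Step 1.

---

Step 4 is the rule of [1, 6], and [7] uses $\tau=1/2$ and $\gamma=10$. We write $\rho_k=\rho_0\gamma^{j_k}$, so that $j_k$ counts the penalty increases. The *pure method* takes the second-order update whenever it is available. Results that do not mention the pure method hold for any sequence of choices in Step 3.

Define $\alpha_k=\mathcal E\cup\{i\in\mathcal I:\lambda_i^k+\rho_kg_i(x^k)\ge0\}$. This set contains every violated constraint, and

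$$g_i(x^k)=r_i^k\ \ (i\in\alpha_k),\qquad g_i(x^k)<r_i^k\ \text{ and }\ \hat\lambda_i^k=0\ \ (i\notin\alpha_k). \tag{2}$$

The condition in Step 1 reads

$$e^k\in\nabla f(x^k)+\sum_{i\in\alpha_k}\hat\lambda_i^k\nabla g_i(x^k)+N_F(x^k). \tag{3}$$

In particular, if the algorithm stops then $(x^k,\hat\lambda^k)$ is a KKT pair. Asymptotic statements below refer to runs that do not stop.

### 2.1 Lagrange multipliers update

We omit the index $k$ when discussing a single iteration. Let the columns of $Z$ be an orthonormal basis of $T(x)$, and put

$$J=g_\alpha'(x)Z,\qquad W=Z^T\Big(\nabla^2f(x)+\sum_{i\in\alpha}\hat\lambda_i\nabla^2g_i(x)\Big)Z,\qquad H=W+\rho J^TJ .$$

We say that the second-order update is *available* if $H\succeq0$ and $r_\alpha$ belongs to the range of $J$. In that case we take a solution of

$$Wd+J^T\eta=0,\qquad Jd=-r_\alpha \tag{4}$$

with $\|\eta\|$ minimal, and set

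$$\lambda^{k+1}=P(\tilde\lambda),\qquad\text{where }\ \tilde\lambda_\alpha=\hat\lambda_\alpha+\eta,\quad\tilde\lambda_{\alpha^c}=0. \tag{5}$$

If $H\succ0$ and $J$ has full row rank, eliminating $d$ gives the classical formula
$$\tilde\lambda_\alpha=\lambda_\alpha+(JH^{-1}J^T)^{-1}g_\alpha(x).$$
The relation between this formula and (4) is well known [4, 17]. The form (4) also covers singular Hessians and redundant constraints.

The condition $H\succeq0$ holds at every local minimizer of the subproblem. Indeed, removing the projection in the components of $\alpha$ gives a function that is twice differentiable near $x$, is at least $L$, and equals $L$ at $x$. Its reduced Hessian is $H$. So if the subproblems are solved to local optimality and $J$ has full row rank, the pure method uses second-order updates only.

**Lemma 1.** *Suppose that $H\succeq0$, that $W\preceq\omega I$ with $\omega\ge0$, and that the nonzero singular values of $J$ are at least $\sigma>0$. Let $R$ be the range of $J$. Then (4) is solvable for every $r_\alpha\in R$, and $\eta=Sr_\alpha$ for a symmetric linear map $S:R\to R$ with*
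$$-\rho I\preceq S\preceq(\omega/\sigma^2)I .$$
*If $W\succeq0$, then $S\succeq0$.*

*Proof.* Let $v\in R$. On the affine set $\{d:Jd=-v\}$ we have $d^TWd=d^THd-\rho\|v\|^2$. This is a convex quadratic bounded below by $-\rho\|v\|^2$, so it attains its minimum. Its optimality conditions are (4) with $r_\alpha=v$.

If $(d,\eta)$ and $(d',\eta')$ solve (4) for $v$ and $v'$, then
$$\eta^Tv'=-\eta^TJd'=d^TWd'=(\eta')^Tv .$$
Hence the projection of $\eta$ onto $R$ is determined by $v$, and it is a symmetric linear function $Sv$ of $v$. Since $R^\perp=\ker J^T$, this projection is the choice of least norm.

Finally, $v^TSv=\min\{d^TWd:Jd=-v\}$. This gives both lower bounds. The least-norm solution of $Jd=-v$ has norm at most $\|v\|/\sigma$, which gives the upper bound. □

### 2.2 Convergence analysis

We call the index $i$ *linear* if $g_i$ is affine, and *nonlinear* otherwise.

**Assumption 1.** *The iterates lie in a compact set $X\subseteq F$, and some point of $F$ satisfies all the linear constraints.*

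**Assumption 2.** *Suppose that $x^k\to\bar x$ along a subsequence on which $\alpha_k=\alpha$ and $T(x^k)=T$ are constant. If $\sum_{i\in\alpha}\nu_i\nabla g_i(\bar x)\perp T$, then $\nu_i=0$ for every nonlinear $i\in\alpha$.*

Assumption 2 holds if these gradients, projected onto $T$, are linearly independent. It holds automatically if all constraints are linear. As in [10], it concerns limit points that are not yet known to be feasible. Corollary 1 will replace it by a condition on feasible points only.

**Definition 1.** *An iteration is $\sigma$-regular if the nonzero singular values of $J$ are at least $\sigma$ and every vector of $\ker J^T$ vanishes at the nonlinear indices.*

**Lemma 2.** *Under Assumptions 1 and 2, there is $\sigma>0$ such that all sufficiently late iterations are $\sigma$-regular.*

*Proof.* Otherwise there are $k_m\to\infty$ such that iteration $k_m$ is not $(1/m)$-regular. Pass to a subsequence as in Assumption 2 and use the same $Z$ along it, so that $J_k\to\bar J$.

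By Assumption 2, the vectors of $N=\ker\bar J^T$ are supported on linear indices. Those gradients are constant, so $N\subseteq\ker J_k^T$. Since $\bar J^T$ is injective on $N^\perp$, there is $\sigma>0$ with $\|J_k^T\nu\|\ge\sigma\|\nu\|$ for all $\nu\in N^\perp$ and all large $k$ in the subsequence. These iterations are $\sigma$-regular, a contradiction. □

Redundant linear constraints prevent a direct bound on $\hat\lambda$. The following estimates take its place.

**Lemma 3.** *Under Assumption 1, there are constants $C,\omega>0$, depending only on the problem, $X$ and $\sigma$, such that every $\sigma$-regular iteration satisfies*

$$\|\Pi\hat\lambda_\alpha\|\le C,\qquad W\preceq\omega I,\qquad\hat\lambda_\alpha^Tr_\alpha\le C\|r_\alpha\|, \tag{6}$$

*where $\Pi$ is the projection onto the range of $J$. Moreover,*

$$\rho\|r\|\le C+\|\lambda\| . \tag{7}$$

*Proof.* By (3), $J^T\hat\lambda_\alpha=Z^T(e-\nabla f(x))$. This vector is bounded, and hence so is $\Pi\hat\lambda_\alpha$. The difference $\hat\lambda_\alpha-\Pi\hat\lambda_\alpha$ lies in $\ker J^T$. Thus the nonlinear components of $\hat\lambda$ are bounded, and so is $W$.

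By (2), $\hat\lambda_\alpha^Tr_\alpha=\sum_{i\in\alpha}\hat\lambda_ig_i(x)$. The nonlinear terms contribute $O(\|r_\alpha\|)$. Since $\alpha$ contains all violated constraints, Hoffman's bound gives a point $y\in F$ that satisfies the linear constraints and has $\|x-y\|=O(\|r_\alpha\|)$. Using (3) and the definition of the normal cone,

$$\sum_{i\text{ linear}}\hat\lambda_ig_i(x)\le\sum_{i\text{ linear}}\hat\lambda_i\nabla g_i^T(x-y)\le\Big(e-\nabla f(x)-\sum_{i\text{ nonlinear}}\hat\lambda_i\nabla g_i(x)\Big)^T(x-y).$$

The right-hand side is $O(\|r_\alpha\|)$, which proves (6). Inequality (7) follows from
$$\rho\|r\|^2=\hat\lambda^Tr-\lambda^Tr\le(C+\|\lambda\|)\|r\| .\qquad\square$$

We can now bound the growth of the multipliers.

**Lemma 4.** *Let Assumption 1 hold. Suppose that the iterations $s,\dots,k-1$ are $\sigma$-regular and that $\rho_s\ge2\omega/\sigma^2$. Then, with $D=3C\sqrt p/(1-\tau)$,*
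$$\|\lambda^k\|\le\|\lambda^s\|+D\,(j_k-j_s+1).$$

*Proof.* Consider one of these iterations, and let $\lambda^+$ be the new multiplier. We first show that

$$\|\lambda^+\|^2\le\|\lambda\|^2+3C\min\{C,\rho\|r\|\}. \tag{8}$$

The components outside $\alpha$ do not increase, and $P$ does not increase the absolute value of any component. So it suffices to examine the components in $\alpha$ before projection. Put $a=\rho r_\alpha$, so that $\lambda_\alpha=\hat\lambda_\alpha-a$.

For a first-order update, (6) gives
$$\|\hat\lambda_\alpha\|^2-\|\lambda_\alpha\|^2=2\hat\lambda_\alpha^Ta-\|a\|^2\le2C\|a\|-\|a\|^2,$$
which implies (8).

For a second-order update, $\tilde\lambda_\alpha=\lambda_\alpha+Ba$, where $B=I+S/\rho$ acts on the range of $J$. Lemma 1 gives $0\preceq B\preceq\frac32I$, and therefore $a^TBa\ge\frac23\|Ba\|^2$. Since $Ba$ lies in the range of $J$, (6) yields

$$\|\tilde\lambda_\alpha\|^2-\|\lambda_\alpha\|^2=2\hat\lambda_\alpha^TBa-2a^TBa+\|Ba\|^2\le2C\|Ba\|-\tfrac13\|Ba\|^2 .$$

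The last expression is at most $3C^2$ and at most $3C\|a\|$. This proves (8).

Now split $s,\dots,k-1$ into at most $j_k-j_s+1$ blocks with constant penalty. Let $t,\dots,t'$ be a block, $\rho$ its penalty, and $\Lambda=\|\lambda^t\|$. The test of Step 4 succeeds at each $i$ with $t<i<t'$. By (7),
$$\rho\|r^i\|\le\sqrt p\,\tau^{i-t}(C+\Lambda)\qquad(t\le i<t').$$
We sum (8) over the block, using the bound $3C^2$ for its last iteration. Since $D\ge3C$,
$$\|\lambda^{t'+1}\|^2\le\Lambda^2+D(C+\Lambda)+3C^2\le(\Lambda+D)^2 .$$
Thus each block adds at most $D$ to the norm. □

**Theorem 1.** *Under Assumptions 1 and 2, $r^k\to0$ and every limit point of $\{x^k\}$ is a KKT point of (1). Moreover, for a constant $C'$ that may depend on the run,*

$$\|\lambda^k\|\le C'(1+j_k),\qquad\|r^k\|\le C'(1+j_k)/\rho_k , \tag{9}$$

*and the number of iterations with $\|r^k\|>\epsilon$ is $O(\log^2(1/\epsilon))$ as $\epsilon\to0$.*

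*Proof.* By Lemma 2, all late iterations are $\sigma$-regular. If $\rho_k\to\infty$, then (9) follows from Lemma 4 and (7). As $\rho_k=\rho_0\gamma^{j_k}$, we get $r^k\to0$.

If $\{\rho_k\}$ is bounded, the test of Step 4 eventually always succeeds, so $r^k\to0$ geometrically. Lemmas 1 and 3 give $\|\lambda^{k+1}-\lambda^k\|=O(\|r^k\|)$. Hence $\{\lambda^k\}$ converges, and (9) holds again.

By (9), only $O(\log(1/\epsilon))$ values of the penalty allow $\|r^k\|>\epsilon$. For each of them, the residuals decrease geometrically from a bounded value, except possibly at the last iteration with that penalty. This proves the count.

Let $\bar x$ be a limit point. Take a subsequence converging to it on which $\alpha_k=\alpha$ and the smallest face of $F$ containing $x^k$ are constant. Then $N_F(x^k)$ is a fixed polyhedral cone $N\subseteq N_F(\bar x)$. By (2), $\bar x$ is feasible and $g_\alpha(\bar x)=0$.

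The nonlinear components of $\hat\lambda^k$ are bounded, so we may assume that they converge. By (3), the vector
$$e^k-\nabla f(x^k)-\sum_{i\text{ nonlinear}}\hat\lambda_i^k\nabla g_i(x^k)$$
lies in the cone generated by $N$ and the gradients of the linear constraints in $\alpha$, with both signs for equalities. This cone is fixed and finitely generated, hence closed. Passing to the limit gives the KKT conditions. □

The proof covers two variants. First, in [7] the multipliers outside $\alpha_k$ keep their values instead of being set to zero, and (8) remains true in that case. Second, $W$ may be replaced by any symmetric approximation with a uniform upper bound, provided that availability is tested with that approximation. The remaining results refer to (5) as stated.

If the subproblem values are bounded above, regularity is needed only on the feasible set, at the price of a larger initial penalty. Such a bound is easy to enforce when a feasible point $y$ is known, because $L(y,\rho,\lambda)\le f(y)$; see [14].

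**Corollary 1.** *Let (1) be feasible, let $X\subseteq F$ be compact, and let $\bar f\in\mathbb R$. Suppose that at every feasible $\bar x\in X$, any linear combination of active gradients that is orthogonal to $T(\bar x)$ has zero coefficients at the nonlinear indices. Then there is $\bar\rho$ such that the conclusions of Theorem 1 hold for every run with*
$$\rho_0\ge\bar\rho\,(1+\|\lambda^0\|),\qquad x^k\in X,\qquad L(x^k,\rho_k,\lambda^k)\le\bar f\quad\text{for all }k .$$

*Proof.* There are $\delta,\sigma>0$ such that any iteration, of any run, with $x\in X$ and $\|r\|\le\delta$ is $\sigma$-regular. Otherwise, take iterations with $\|r\|\le1/m$ that are not $(1/m)$-regular, and pass to a convergent subsequence with constant $\alpha$ and $T$. Its limit $\bar x$ is feasible, the constraints in $\alpha$ are active there, and $T\supseteq T(\bar x)$. The proof of Lemma 2 then gives a contradiction.

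Put $\Delta=\max\{0,\bar f-\min_Xf\}$. Since $L(x,\rho,\lambda)=f(x)+\lambda^Tr+\frac\rho2\|r\|^2$, we have
$$\|r^k\|\le2\|\lambda^k\|/\rho_k+\sqrt{2\Delta/\rho_k}.$$
Take $\bar\rho\ge2\omega/\sigma^2$. If the iterations before $k$ are $\sigma$-regular, Lemma 4 gives $\|\lambda^k\|\le\|\lambda^0\|+D(j_k+1)$. As $(j+1)/\gamma^j$ is bounded, a large enough $\bar\rho$, independent of $k$ and $\lambda^0$, gives $\|r^k\|\le\delta$.

By induction, all iterations are $\sigma$-regular. This is the only consequence of Assumption 2 used in Theorem 1. □

The same iteration reaches the known local rate [4, 9], with no switch between a global and a local phase.

**Corollary 2.** *Consider the pure method under Assumptions 1 and 2, with $F$ affine, $\varepsilon_k=0$ and locally Lipschitz second derivatives. Suppose that $x^k\to x^*$ and that the active gradients at $x^*$, projected onto $T(x^*)$, are linearly independent. Let $\lambda^*$ be the multiplier and $\alpha_+=\mathcal E\cup\{i\in\mathcal I:\lambda_i^*>0\}$. Suppose that the Hessian of the Lagrangian at $(x^*,\lambda^*)$ is positive definite on $T(x^*)\cap\ker g'_{\alpha_+}(x^*)$. Then $\{\rho_k\}$ is bounded. If its final value exceeds a constant determined by the problem and $x^*$, then $\lambda^k\to\lambda^*$ Q-quadratically.*

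*Proof.* By Theorem 1, $r^k\to0$. So for large $k$, the set $\alpha=\alpha_k$ consists of constraints active at $x^*$. Independence gives $\hat\lambda^k\to\lambda^*$, and hence $\alpha\supseteq\alpha_+$.

For each such $\alpha$, the map
$$\Phi_\alpha(x,\lambda_\alpha)=\big(Z^T(\nabla f(x)+g_\alpha'(x)^T\lambda_\alpha),\ g_\alpha(x)\big),\qquad x\in F,$$
vanishes at $(x^*,\lambda_\alpha^*)$ and has a nonsingular Jacobian there. Its value at $(x^k,\hat\lambda_\alpha^k)$ is $(0,r_\alpha^k)$, and (4) is its Newton system.

The second-order condition gives $H\succ0$ when $k$ is large and $\rho_k$ exceeds a constant. The update is then available and, for a constant $C_1$,
$$\|\hat\lambda^k-\lambda^*\|\le C_1\|r^k\|,\qquad\|\lambda^{k+1}-\lambda^*\|\le C_1\|r^k\|^2 .$$
If also $\rho_k\ge2C_1$, the first inequality gives $\rho_k\|r^k\|\le2\|\lambda^k-\lambda^*\|$. Both $\lambda^k-\lambda^*$ and $r^k$ then converge Q-quadratically, so the test of Step 4 eventually always succeeds. If $\rho_k$ never exceeds these constants, it is bounded anyway. □

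## 3 Keeping the penalty parameter fixed

In this section $g(x)=Gx-h$, the objective satisfies $0\preceq\nabla^2f\preceq\beta I$, and (1) has a solution $x^*$ with value $f^*$. The subproblems are solved exactly. No constraint qualification is imposed, and the iterates are not assumed to be bounded.

Let $\sigma_*$ be the least nonzero singular value of the matrices $G_\alpha Z$, over all $\alpha\supseteq\mathcal E$ and all faces of $F$. We exclude the trivial case in which all these matrices vanish, and define

$$\rho_*=\beta/\sigma_*^2 .$$

For the problem of [7], $\sigma_*$ depends only on the matrix of the equality constraints, and we may take for $\beta$ the largest eigenvalue of the Hessian.

Let $q(\lambda)=\inf_{x\in F}\{f(x)+\lambda^Tg(x)\}$. By convexity and (3), $x^k$ attains this infimum for $\lambda=\hat\lambda^k$. Hence (2) gives, for all $\lambda\in K$,

$$q(\lambda)\le f(x^k)+\lambda^Tr^k=q(\hat\lambda^k)+(\lambda-\hat\lambda^k)^Tr^k . \tag{10}$$

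The constraints are polyhedral, so there is a multiplier $\lambda^*$, and $q(\lambda^*)=f^*\ge q(\hat\lambda^k)$. Taking $\lambda=\lambda^*$ in (10) gives $(\lambda^*-\lambda^k-\rho_kr^k)^Tr^k\ge0$. Therefore

$$\rho_k\|r^k\|\le\|\lambda^k-\lambda^*\| . \tag{11}$$

**Theorem 2.** *In the setting of this section, suppose either that Step 4 is used, with any $\rho_0>0$, or that it is omitted and $\rho_k=\rho>\rho_*$ for all $k$. Then $r^k\to0$ and $f(x^k)\to f^*$ for every $\lambda^0\in K$. In particular, every limit point of $\{x^k\}$ solves (1).*

*Proof.* Lemma 1 gives $0\preceq S\preceq\rho_*I$. Since $P$ is nonexpansive and $\hat\lambda^k\in K$, both updates satisfy $\|\lambda^{k+1}-\hat\lambda^k\|\le\rho_*\|r^k\|$. Apply (10) at iteration $k+1$ with $\lambda=\hat\lambda^k$:

$$q(\hat\lambda^{k+1})-q(\hat\lambda^k)\ge(\hat\lambda^{k+1}-\hat\lambda^k)^Tr^{k+1}\ge\rho_{k+1}\|r^{k+1}\|^2-\frac{\rho_*}2\left(\|r^k\|^2+\|r^{k+1}\|^2\right).$$

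If $\rho_s>\rho_*$ for some $s$, summation gives
$$(\rho_s-\rho_*)\sum_{k>s}\|r^k\|^2\le f^*-q(\hat\lambda^s)+\frac{\rho_*}2\|r^s\|^2 ,$$
so $r^k\to0$. Otherwise Step 4 is in use and the penalty is bounded, which again gives $r^k\to0$.

By (2) and (3), $x^k$ solves (1) with $h$ replaced by $h+r^k$. Hoffman's bound gives a feasible point of that problem within $O(\|r^k\|)$ of $x^*$. Hence $\limsup f(x^k)\le f^*$. On the other hand, (10) gives $f^*\le f(x^k)+(\lambda^*)^Tr^k$. □

When $F$ is affine, the threshold cannot be lowered for any constraint matrix.

**Theorem 3.** *Let $F$ be affine, and let $G$, $\beta>0$ and $0<\rho<\rho_*$ be given. There are a strongly convex $C^2$ function $f$ with $\nabla^2f\preceq\beta I$, a vector $h$ for which (1) is feasible, and $\lambda^0\in K$, such that the pure method with fixed penalty $\rho$ uses only second-order updates and alternates between two points that are not solutions.*

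*Proof.* After a translation, $F$ is a subspace. Choose $\alpha$ attaining $\sigma=\sigma_*$, and unit vectors $v\in F$ and $u$ with
$$G_\alpha v=\sigma u,\qquad Z^TG_\alpha^Tu=\sigma Z^Tv .$$
Set $h_\alpha=0$, and take the other entries of $h$ so large that those constraints are strictly satisfied at $\pm v$.

Put $a=(\beta-\rho\sigma^2)/2$, which lies in $(0,\beta)$. There is an even, strongly convex $C^2$ function $\varphi$ with $\varphi''\le\beta$, $\varphi''(1)=\beta$ and $\varphi'(1)=\int_0^1\varphi''=a$. Choose $\bar\lambda\in\mathbb R^\alpha$ with all entries greater than $\beta/\sigma$, and define
$$f(x)=\varphi(v^Tx)+\frac\beta2\|x-vv^Tx\|^2-\bar\lambda^TG_\alpha x .$$
The solution of (1) is $x^*=0$.

For $t\in\{-1,1\}$, let $\lambda(t)$ equal $\bar\lambda-t(\beta-a)u/\sigma$ on $\alpha$ and zero elsewhere. Since $\beta-a=a+\rho\sigma^2$, at $x=tv$ we obtain
$$\hat\lambda_\alpha=\bar\lambda-tau/\sigma>0 ,$$
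and (3) holds with $e=0$. So $tv$ is the unique solution of the subproblem, and its index set is $\alpha$.

System (4) is solved by $Zd=-tv$ and $\eta=t\beta u/\sigma$. This $\eta$ has least norm because it lies in the range of $J$. The new multiplier is $\lambda(-t)$. □

The constant in the threshold is also optimal among strictly convex quadratic programs, and the cycle can attract an open set of starting points. For quadratic $f$ and affine $F$, equations (3) and (4) show that $(x+Zd,\tilde\lambda_\alpha)$ is a KKT pair of

$$\text{Minimize } f(x)\ \text{ subject to } g_\alpha(x)=0,\quad x\in F. \tag{12}$$

**Example 1.** Let $0<\delta<1$ and $0<\rho<1-\delta^2$. With $F=\mathbb R^2$, consider
$$\text{Minimize }\tfrac12(x_1-\delta x_2)^2+\tfrac{\delta^2}2x_1^2+2x_1\ \text{ subject to } 0\le x_1\le1/\rho,\quad-1/\delta\le x_2\le1/\delta .$$
The solution $x^*=0$ is regular and strictly complementary. Here $\sigma_*=1$ and we may take $\beta=1+2\delta^2$, so $\rho/\rho_*$ can be arbitrarily close to 1.

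Let the multiplier of $x_1\ge0$ be $2+t$ with $t\in\{-1,1\}$, and let the other multipliers be zero. Substitution in (3) shows that the subproblem is solved by
$$\delta x_2=t(1+\delta^2z/\rho),\qquad x_1=\delta x_2+tz,\qquad z=\frac{1-\rho-\delta^2}{1+(\rho+\delta^2)^2/\rho}>0 .$$
These values satisfy $z+(\rho+\delta^2)|x_1|=1$, so $\rho|x_1|<1$. Hence $\alpha$ consists of the constraints $x_1\ge0$ and $tx_2\le1/\delta$.

Their multipliers in (12) are $2-t$ and $-\delta$. After projection, we are back at the start with $-t$ in place of $t$. All inequalities determining $\alpha$ are strict, so every nearby initial multiplier enters this cycle in one iteration.

## 4 Finite convergence

We now take $f(x)=\frac12x^TQx+c^Tx$ with $Q\succeq0$, the lower-level set $F=\{x:Ax=b\}$, and the penalized constraints $Gx\le h$. This includes the problem of [7]. We assume that a solution exists and that the subproblems are solved exactly. A solution is *regular* if the active rows of $GZ$ are linearly independent.

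Identification of the constraints follows from Theorem 2 and a standard argument on polyhedra.

**Lemma 5.** *Under either penalty choice of Theorem 2, for every large $k$ there is a KKT pair $(x^*,\lambda^*)$ with $g_{\alpha_k}(x^*)=0$ and $\lambda^*_{\alpha_k^c}=0$.*

*Proof.* For each $\alpha$, let $D_\alpha$ be the set of vectors $r$ for which the system
$$x\in F,\quad Z^T(Qx+c+G^T\lambda)=0,\quad\lambda\ge0,\quad\lambda_{\alpha^c}=0,\quad g(x)\le r,\quad g_\alpha(x)=r_\alpha$$
has a solution. It is a projection of a polyhedron, so it is closed. By (2) and (3), $r^k\in D_{\alpha_k}$. There are finitely many sets $D_\alpha$ and $r^k\to0$, so $0\in D_{\alpha_k}$ for all large $k$. □

**Theorem 4.** *In the setting of this section, under either penalty choice of Theorem 2, the second-order update is available at every sufficiently late iteration. Moreover:*

*(a) If $Z^TQZ\succ0$, then $x^k+Zd^k$ is the exact solution for all large $k$, where $d^k$ is given by (4).*

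*(b) If all solutions are regular, then any sufficiently late second-order update makes the algorithm stop at the next iteration. In particular, the pure method stops finitely.*

*Proof.* Take $(x^*,\lambda^*)$ from Lemma 5 and write $\alpha=\alpha_k$. Then $r_\alpha^k=G_\alpha(x^k-x^*)$ lies in the range of $J$. Convexity gives $H\succeq0$, so the update is available.

Both $(x^*,\lambda_\alpha^*)$ and $(x^k+Zd^k,\tilde\lambda_\alpha)$ are KKT pairs of (12). The difference $y$ of their primal parts satisfies $Ay=0$ and $G_\alpha y=0$. Subtracting the stationarity conditions gives $y^TQy=0$, which proves (a).

In general it gives $Qy=0$, and therefore $J^T(\tilde\lambda_\alpha-\lambda_\alpha^*)=0$. If $x^*$ is regular, then $\lambda^{k+1}=\lambda^*$, and (11) gives $r^{k+1}=0$. □

Suppose that the solution is unique, regular and strictly complementary, as in [7]. Lemma 5 then shows that $\alpha_k$ is eventually the active set. So the hybrid rule that applies (5) after two consecutive equal index sets also stops finitely, with no assumption on identification.

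When all penalized constraints are independent, the number of subproblems has a bound that does not involve $b$, $c$, $h$ or $\lambda^0$. The last step of the proof is a counting argument of the type used for discrete Newton methods [15] and policy iteration [18].

**Theorem 5.** *In the setting of this section, suppose that $Z^TQZ\succ0$ and that $GZ$ has rank $p$. Let the eigenvalues of*
$$M=GZ(Z^TQZ)^{-1}Z^TG^T$$
*lie in $[m_1,m_2]$, with $m_1>0$. If $\rho_k\ge2\sqrt{m_2/m_1^3}$ for all $k$, then the pure method stops after at most $p+2$ subproblems.*

*Proof.* The second-order update is always available. At the minimizer over $F$ of the Lagrangian with multiplier $\lambda$, the vector $-g$ equals $M\lambda+v$, for a fixed $v$. Put
$$w^*=M\lambda^*+v,\qquad w^k=r^k-g(x^k)=M\hat\lambda^k+v+r^k .$$
The pairs $(\lambda^*,w^*)$ and $(\hat\lambda^k,w^k)$ are nonnegative and complementary. We measure the error of an index set by
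$$\Psi(\alpha)=m_1\|\lambda^*_{\alpha^c}\|^2+\|w_\alpha^*\|^2/m_2 .$$

Let $y=\hat\lambda^k-\lambda^*$ and $z=w^k-w^*$. Complementarity gives $y^Tz\le0$, and $r^k=z-My$. Since $\hat\lambda^k$ vanishes outside $\alpha_k$ and $w^k$ vanishes on $\alpha_k$,

$$\Psi(\alpha_k)\le\|y\|_M^2+\|z\|_{M^{-1}}^2\le\|r^k\|_{M^{-1}}^2\le\|r^k\|^2/m_1 . \tag{13}$$

Next let $\alpha=\alpha_k$ and $\xi=\tilde\lambda-\lambda^*$. By (12), $(M\xi)_\alpha=-w_\alpha^*$, while $\xi_{\alpha^c}=-\lambda^*_{\alpha^c}$. Hence
$$\|\xi\|_M^2\le\|\xi\|\,\|w_\alpha^*\|+\|M\xi\|\,\|\lambda^*_{\alpha^c}\|\le\|\xi\|_M\sqrt{2(m_2/m_1)\Psi(\alpha_k)} .$$
Together with (11) and the nonexpansiveness of $P$, this gives

$$\rho_{k+1}^2\|r^{k+1}\|^2\le\|\xi\|^2\le2m_2\Psi(\alpha_k)/m_1^2 . \tag{14}$$

By (13), (14) and the bound on the penalty, $\Psi(\alpha_{k+1})\le\Psi(\alpha_k)/2$.

Every value of $\Psi$ is the sum of a subset of the numbers $a_i=m_1(\lambda_i^*)^2+(w_i^*)^2/m_2$. Order them so that $a_1\le\dots\le a_p$, and put $s_j=a_1+\dots+a_j$, with $s_0=0$.

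We claim that $\Psi(\alpha_k)\le s_j$ with $j\ge1$ implies $\Psi(\alpha_{k+1})\le s_{j-1}$. Otherwise $\Psi(\alpha_{k+1})>s_{j-1}$, so this sum includes some $a_i$ with $i\ge j$ and is at least $a_j$. Then $2\Psi(\alpha_{k+1})>s_{j-1}+a_j=s_j$, a contradiction.

Since $\Psi(\alpha_0)\le s_p$, we reach $\Psi(\alpha_k)=0$ for some $k\le p$, unless the algorithm has already stopped. Then (14) gives $r^{k+1}=0$. □

No fixed penalty can reduce this count below $p+1$, even on well-conditioned problems.

**Example 2.** Fix $\rho>0$. Let $M$ be the $p\times p$ tridiagonal matrix with diagonal entries $1$ and neighboring entries $-1/4$. Its eigenvalues lie in $[1/2,3/2]$. Take $F=\mathbb R^p$, $Q=M^{-1}$, $c_i=(5(1+\rho))^{-i}$, the constraints $x\ge0$, and $\lambda^0=0$. The solution is $x^*=0$, with multiplier $c>0$.

We show by induction that $\lambda^k\le c$ and that $\lambda_i^k=0$ for $i>k$. Stopping requires $\lambda^k=c$, so at least $p+1$ subproblems are needed.

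Let $y=\hat\lambda^k-c$, so that $x^k=My$. On $\alpha_k$ we have $(I+\rho M)y=\lambda^k-c\le0$, and outside $\alpha_k$ we have $y=-c$. The matrices $M$ and $I+\rho M$ have nonpositive off-diagonal entries, and their principal submatrices have nonnegative inverses. Therefore $y\le0$.

The same equations then give $y_i\le-c_i/(1+\rho)$ for $i>k$. For $i>k+1$, it follows that
$$x_i^k\ge-c_i+\frac{c_{i-1}}{4(1+\rho)}>0 ,$$
so $i\notin\alpha_k$. Finally, $M(\tilde\lambda-c)$ vanishes on $\alpha_k$, and the same sign argument gives $\tilde\lambda\le c$. This completes the induction.

## 5 Examples of divergence

In the following examples $F=\mathbb R^n$, the subproblems are solved to global optimality, and Step 4 is used with $\gamma=10$. Every update is of second order.

**Example 3.** *Assumption 2 cannot be dropped, even if every feasible point is regular.* Minimize $x^2/2$ subject to $\sin x=0$. Global minimizers of the subproblems lie in $[-\pi/2,\pi/2]$, so Assumption 1 holds.

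Suppose that $\lambda\ge\max\{100,2\rho\}$; the negative case is symmetric. Then $\hat\lambda\ge\lambda/2$. The equation $x+\hat\lambda\cos x=0$ gives $x<0$ and $0<\cos x\le\pi/\lambda$. Thus $W=1-\hat\lambda\sin x>0$ and
$$\eta=\frac{W\sin x}{\cos^2x}\le-\hat\lambda\tan^2x\le-1000\,\hat\lambda .$$
Hence $\lambda^+\le-10\lambda$, and the hypothesis is reproduced with the opposite sign. The limit points are the infeasible points $\pm\pi/2$. This also shows that Corollary 1 needs a lower bound on $\rho_0$ that grows linearly with $\|\lambda^0\|$.

**Example 4.** *Boundedness cannot be dropped from Theorem 1, nor the Hessian bound from Theorem 2.* Minimize $\cosh x$ subject to $x=0$. The iteration is
$$\sinh x+\rho x=-\lambda,\qquad\lambda^+=x\cosh x-\sinh x .$$
Suppose that $a=|x|$ satisfies $a\ge33$ and $\sinh a\ge\rho a$, as it does when $|\lambda^0|$ is large. Then
$$\sinh(a+3)+10\rho(a+3)<32\sinh a\le|\lambda^+| .$$
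So the next iterate has absolute value $a^+>a+3$. Moreover,
$$\frac{\sinh a^+}{a^+}\ge\frac{20\sinh a}{a+3}\ge10\rho .$$
The hypothesis is reproduced, and $|x^k|\to\infty$.

**Example 5.** *Theorem 2 fails with one convex quadratic constraint.* Minimize $\frac12\|x-(0,2)\|^2$ subject to $x_1=0$ and $\frac12(\|x\|^2-1)\le0$. The solution $(0,1)$ is regular and strictly complementary. Call the two multipliers $\lambda$ and $\mu$, and suppose that $\rho\ge1$, $\mu=0$ and $|\lambda|\ge100\rho$.

With $m=1+\hat\mu$, the subproblem gives
$$(m+\rho)x_1=-\lambda,\qquad mx_2=2 .$$
If $|x_1|<3$, then $\hat\mu<6\rho$ and $|\lambda|<24\rho$, which is excluded. So $|x_1|\ge3$, $m\ge1+4\rho$ and $m|x_1|\ge\frac45|\lambda|$.

Here $W=mI$, and (4) gives
$$\eta_2=-\frac{m(x_1^2-x_2^2+1)}{2x_2^2}\le-\frac{m^3x_1^2}8,\qquad\lambda^+=-\eta_2x_1 .$$
Thus $\mu^+=0$ and $|\lambda^+|\ge\frac18\left(\frac45|\lambda|\right)^3\ge10|\lambda|$. The hypothesis is reproduced, so $|x_1^k|\ge3$ for all $k$.

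## 6 Conclusions

The question recorded in [7] has a positive answer for the problems studied there, when the subproblems are solved exactly. It also has a positive answer for general smooth problems under Assumptions 1 and 2. In both cases the ordinary penalty rule is enough to globalize the second-order update. Examples 4 and 5 show that convexity alone is not enough, in contrast with the first-order method.

The penalty rule matters even for quadratic programs. A fixed penalty above $\beta/\sigma_*^2$ gives convergence, while one arbitrarily close to it from below can produce a cycle on a bound-constrained problem in two variables.

Our counts refer to subproblems, and we have not bounded the work needed to solve them or tested the method numerically. We have not decided the boundary case $\rho=\rho_*$. For strictly convex quadratic programs without regularity, Theorem 4(a) recovers the exact primal solution finitely, but we do not know whether the multipliers also become exact.
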